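# Log-Squared Regret for Online Delay Minimization Over an Arbitrary Full-Duplex DAG Network With Bounded I.I.D. Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source must deliver $B$ nats over a directed acyclic graph (DAG) whose nodes run on harvested energy, with unlimited batteries and buffers and a central controller. Against adversarial energy arrivals, the best online algorithm is known to need twice the offline completion time. We determine the worst-case order of the cost of causality when the arrivals are random.

For every full-duplex Gaussian network, with orthogonal or multiple access links, and all bounded i.i.d. arrivals with positive means, we give an online algorithm whose expected completion time exceeds the offline optimum by $O(\log^2B)$. Of the arrival law, it knows only a bound on the peak-to-mean ratio. The implied constant depends on this bound, the network and the means. The order is optimal: on one five-node network, every online algorithm loses $\Omega(\log^2B)$, even if it knows the law.

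For half-duplex networks, the same upper bound holds for almost every vector of means. It does not hold for all of them: on one five-node half-duplex network, every online algorithm loses $\Omega(B^{1/4})$.

## I. Introduction

A network powered by energy harvesting (EH) has to choose powers and routes before it knows which nodes will have energy later. Energy spent too early or too late is used inefficiently, and data sent to the wrong relay cannot be called back. A basic question is how much time this lack of foresight costs.

We study the question for the *delay-minimization* problem of Vaze and Pillai [1], in which $B$ units of data must cross an arbitrary DAG of EH nodes as early as possible. Their lazy algorithm stays silent until a static max-flow problem certifies that the file can be sent, and then transmits for as long as it waited. Its competitive ratio is arbitrarily close to $2$, which is optimal against an adversary. However, it pays the factor $2$ even on a perfectly steady harvest. So this result leaves open whether foresight has much value in a network whose harvest is random.

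In prior work, offline schedules were found for one link [2], two-hop networks [5] and lines [6], and competitive algorithms for one link [3], [4]. For general EH networks with random arrivals, Lyapunov methods approach the best long-run average utility [7], [8]. Those guarantees do not compare the algorithm with the offline optimum of the realized arrivals. We make this comparison through the *regret*, the expected difference between the online and offline completion times. We know of no earlier bound for general EH networks below the $\sqrt B$ scale on which the total harvest fluctuates.

Small regret against hindsight is familiar in online resource allocation. From that literature we borrow infrequent re-solving with conservative commitments [9], and the accounting that charges each decision with the change in a hindsight value [10]. The order $\log^2T$ is tight for network revenue management with continuous rewards [11], [12], where the lower bound comes from gaps in the reward distribution. The model closest to ours is online linear programming with replenishment [13]. For finitely many request types, its regret is logarithmic under non-degeneracy, but $\Omega(\sqrt T)$ on a degenerate instance.

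Degeneracy is also the main difficulty here. The max-flow value has a kink, as a function of the node powers, when bottlenecks tie. Two identical relays in series already produce one. The fluctuations then decide which bottleneck is real, and hence which routes should have been used. Our main observation is that, in every full-duplex Gaussian network, a relative uncertainty $\eta$ about the energy can be hedged for half of the remaining time at a relative cost of order $\eta^2$, even at a kink. We apply this on $O(\log B)$ time scales.

Our contributions, all for unlimited batteries and buffers and centralized control, are as follows.

- For every full-duplex Gaussian network and all bounded i.i.d. arrivals with positive means, regret $O(\log^2B)$ is achievable without knowing the means (Theorem 2). This follows from a guarantee for individual sequences of bounded burstiness (Theorem 1).
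- Some full-duplex network with orthogonal unit-gain links forces regret $\Omega(\log^2B)$ (Theorem 3).
- For any convex physical layer, including half-duplex, the upper bound holds for almost all means (Theorem 2). Some half-duplex network with exceptional means forces regret $\Omega(B^{1/4})$ (Theorem 4). This quantifies the remark in [1] that half-duplex networks are of a different nature.

Section II gives the model. Section III describes and analyzes the algorithm, using properties of the max-flow problem that are proved in Section IV. Sections V and VI contain the lower bounds.

## II. System Model and Objectives

Let $G=(V,E)$ be a DAG containing a path from the source $s$ to the destination $d$. No edge enters $s$ or leaves $d$. Logarithms are natural. Energy vectors are indexed by $V\setminus\{d\}$, and inequalities and absolute values of vectors are componentwise.

Edge $j$ has gain $g_j>0$, power $P_j\ge0$ and rate $x_j\ge0$. The physical layer is a set $\mathcal C$ of feasible pairs $(x,P)$.

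In a **full-duplex Gaussian network**, the edges entering each node are partitioned into groups, and each group is a multiple access channel:
$$\sum_{j\in H}x_j\le\log\Big(1+\sum_{j\in H}g_jP_j\Big)\quad\text{for every subset $H$ of a group.}\tag{1}$$
Singleton groups give orthogonal links.

In a **half-duplex network**, a *mode* tells each node to transmit or to listen. An edge is available if its tail transmits and its head listens. A pair is feasible if some time sharing of modes makes each edge $j$ available for a fraction $\theta_j$, with
$$x_j\le\theta_j\log(1+g_jP_j/\theta_j).\tag{2}$$
The right side is $0$ if $\theta_j=0$.

Both are **convex physical layers**. By this we mean that $\mathcal C$ is closed and convex, contains $0$, satisfies $x_j\le\log(1+g_jP_j)$, and allows a positive $s$–$d$ flow whenever all nodes have positive power budgets.

Let $A(t)$ be the energy harvested by time $t$. It is nondecreasing and right-continuous, with $A(0)=0$. Write $A(t,t']=A(t')-A(t)$. Batteries and relay buffers are unlimited and start empty.

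A schedule chooses $(x(t),P(t))\in\mathcal C$ so that no node ever spends more than it has harvested, and no relay forwards more than it has received. The source sends $B$ nats in total, and the schedule completes when all have reached $d$. Let $T_{\rm off}$ be the infimum of completion times for the given $A$. An online algorithm observes $A$ causally. If it completes at $T_{\rm on}$, its regret is $\mathbb E[T_{\rm on}-T_{\rm off}]$.

Arrivals are **bounded i.i.d.** with mean $\rho>0$ and peak ratio $\beta$ if the vectors $A(i-1,i]$, $i\ge1$, are i.i.d. with mean $\rho$ and are at most $\beta\rho$. Different nodes may be arbitrarily correlated.

Throughout, $K$ denotes a constant that depends only on the network and $\rho$, and may change from line to line.

## III. Online Algorithm and Regret

The max-flow problem of [1], for a vector $p\ge0$ of node powers, is
$$F(p)=\max\Big\{\mathrm{val}(x):\ x\text{ is an $s$–$d$ flow},\ (x,P)\in\mathcal C,\ \sum_{j\text{ leaving }v}P_j\le p_v\ \ \forall v\Big\}.$$
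The function $F$ is concave, continuous and nondecreasing, with $F(0)=0$. Hence $\Phi(a,\tau)=\tau F(a/\tau)$, with $\Phi(a,0)=0$, is continuous, nondecreasing and superadditive. Put $R=F(\rho)$.

If at time $t$ the batteries hold $a$ and $b$ nats remain, define
$$S=\min\{T\ge t:\ \Phi(a+A(t,T],\,T-t)\ge b\}.\tag{3}$$
Let $T_*$ be the value of $S$ at time $0$. The following bound is from [1].

**Lemma 1.** $T_*\le T_{\rm off}$.

*Proof.* Average a schedule that completes at $T$ over $[0,T]$. The average lies in $\mathcal C$, is a flow of value $B/T$, and uses node powers at most $A(T)/T$. ∎

Our guarantee needs one condition on the arrivals and one on $F$.

**Definition 1.** Let $\omega(\ell)=\sqrt{\sigma\ell}$. The arrivals are *$\sigma$-regular with mean $\rho$* if
$$|A(t,t+u]-\rho u|\le\omega(\max\{u,\sigma\})\,\rho\qquad\text{for all }t,u\ge0.$$

**Definition 2.** A vector $\rho>0$ is *tame* if there is a finite nonempty set $\Lambda$ of nonnegative vectors such that, with $m(w)=\min_{\lambda\in\Lambda}\lambda\cdot w$ and $L(q)=R+m(q-\rho)$:

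- **(T1)** $F(q)\le L(q)$ for all $q\ge0$.
- **(T2)** For all small $\delta>0$, if $q\ge(1-\delta)\rho$ and $m(q-\rho)\le\delta$, then $F(q)\ge L(q)-K\delta^2$.
- **(T3)** For some $h>0$, the number $\lambda\cdot h$ is the same for all $\lambda\in\Lambda$.

The function $m$ is Lipschitz, positively homogeneous and superadditive. Section IV shows that in a full-duplex Gaussian network every $\rho>0$ is tame.

The algorithm uses only $B$, $\sigma$ and $F$. Let $\Gamma=\sigma\log B$.

---

**ALGORITHM StagedOnline**

**Step I.** Stay silent until time $\Gamma$.

**Step II.** At the current time $t$, with batteries $a$ and $b$ nats remaining, set
$$\hat\rho=\frac{A(t)}t,\qquad\tau=\min\{u:\Phi(a+\hat\rho u,u)\ge b\},\qquad\ell=\min\Big\{t,\frac\tau3\Big\},\qquad\eta=7\sqrt{\frac\sigma\ell}.$$
Go to Step V if $\tau\le3\Gamma$, $\tau=\infty$, $\eta\ge1$, or $t+\ell>B^2$.

**Step III.** Let $p=\hat\rho+a/\tau$ and $\zeta=\eta+F(p)-F(\hat\rho)$. Define
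$$\mathrm{loss}(c)=\max_{|q-p|\le\eta p}\big[2F(q)-F(c)-F(2q-c)\big].\tag{4}$$
Choose $c$ with $0\le c\le(1-\eta)p$ to minimize
$$\Psi(c)=\frac{\mathrm{loss}(c)}{\zeta^2}+\frac{F(p)-F(c)}{\eta}.$$

**Step IV.** Transmit an optimal flow for $F(c)$ during an *epoch* of length $\ell$. Charge node $v$ at rate $c_v$, discarding any energy it does not need. If a battery in use empties, go to Step V at once. Otherwise return to Step II.

**Step V.** Finish lazily, as in [1]: wait until the time $S$ in (3), and then send the remaining data with a static flow, in at most $S-t$ further time.

---

Here $\tau$ predicts the remaining time, and $p$ predicts the power available during it. Note that $b=\tau F(p)$. The quantity (4) measures the harm of using powers $c$ for half of that time when the true budget turns out to be $q$.

**Theorem 1.** Fix a convex physical layer and a tame $\rho$. There are constants $K$ and $B_0$ such that, for all $B\ge B_0$, all $1\le\sigma\le\sqrt B$, and all $\sigma$-regular arrivals with mean $\rho$, StagedOnline uses $O(\log B)$ epochs and
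$$T_{\rm on}\le T_*+K\sigma\log B\le T_{\rm off}+K\sigma\log B.$$

We first analyze one epoch. Primes denote values at its end. Since $\ell\ge\Gamma$, we have $\eta\le7/\sqrt{\log B}=o(1)$.

**Lemma 2.** In the setting of Theorem 1, let $\delta=\eta+m(a)/\tau$. Suppose an epoch starts with $a\ge3\omega(\ell)\rho$ and $\delta^2\le\eta$. Then no battery empties, and

1. $a'\ge7\omega(\ell)\rho$;
2. $|F(c)-R|\le K\delta$;
3. $m(a')\le(1-\ell/\tau)\,m(a)+K\omega(\ell)$;
4. $S'\le S+K\delta^2\ell$.

*Proof.* Let $\varepsilon=\eta/7=\omega(\ell)/\ell$. Since $t\ge\ell$, regularity gives $|\hat\rho-\rho|\le\varepsilon\rho$. After time $u\le\ell$, the batteries hold at least
$$a+\rho u-\omega(\ell)\rho-u(1-\eta)\Big(\hat\rho+\frac a\tau\Big)\ \ge\ \frac23a-\omega(\ell)\rho+6\varepsilon u\rho.$$
This is positive, and taking $u=\ell$ gives part 1.

Next, $p\ge(1-\eta)\rho$ and $|m(p-\rho)-m(a)/\tau|\le K\eta$. By (T1), (T2) and $\delta^2\le\eta$,
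$$|F(p)-R-m(a)/\tau|\le K\eta.\tag{5}$$
Also $|F(\hat\rho)-R|\le\varepsilon R$, so $|\zeta-\delta|\le K\eta$. Both $\zeta$ and $\delta$ are at least $\eta$, so they are within a constant factor of each other.

Lemma 3 below, applied with $K\delta$ in place of $\delta$, provides an admissible vector with $\Psi\le K$. Both terms of $\Psi$ are nonnegative. The chosen $c$ therefore satisfies
$$\mathrm{loss}(c)\le K\delta^2,\qquad0\le F(p)-F(c)\le K\eta.\tag{6}$$
With (5), this gives part 2.

For part 3, note that $a'+\ell(c-\rho)=a+A(t,t+\ell]-\rho\ell$. Superadditivity gives
$$m(a')+\ell\,m(c-\rho)\le m(a)+K\omega(\ell).$$
By (T1), (5) and (6), $m(c-\rho)\ge F(c)-R\ge m(a)/\tau-K\eta$. Since $\eta\ell=7\omega(\ell)$, part 3 follows.

For part 4, every $u\ge\ell$ satisfies $|A(t,t+u]-\hat\rho u|\le3\varepsilon\hat\rho u$. By monotonicity of $\Phi$, the inequality in (3) holds at $T-t=\tau/(1-\eta)$. By minimality of $\tau$, it fails at $T-t=\tau/(1+\eta)$.

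Thus $u_*=S-t$ lies between these two values. It follows that $u_*\ge2\ell$, and that $q=(a+A(t,S])/u_*$ satisfies $|q-p|\le\eta p$ and $u_*F(q)\ge b$. Now
$$a'+A(t+\ell,S]=(u_*-2\ell)q+\ell(2q-c).$$
Superadditivity and (6) give
$$\Phi\big(a'+A(t+\ell,S],\,u_*-\ell\big)\ge(u_*-2\ell)F(q)+\ell F(2q-c)\ge b'-K\delta^2\ell.$$
A further interval of length $u\ge4\sigma$ brings energy at least $\rho u/2$, and so adds at least $Ru/2$ to $\Phi$. Since $\delta^2\ell\ge49\sigma$, a length $u=K\delta^2\ell$ covers the shortfall. ∎

*Proof of Theorem 1.* We show by induction, for a constant $K_1$ chosen below, that
$$m(a)\le K_1\omega(b)\quad\text{and}\quad a\ge3\omega(\ell)\rho\tag{7}$$
at every visit to Step II. At the first visit this holds because $a=(1+o(1))\Gamma\rho$, $\ell\le\Gamma$ and $\Gamma\le\omega(B)$.

At any visit, $F(p)\ge F(\hat\rho)$ and (T1) give
$$(R-o(1))\tau\le b\le(R+o(1))\tau+m(a).\tag{8}$$
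Suppose (7) holds and $\tau>3\Gamma$. Then $m(a)=o(b)$, $b=(R+o(1))\tau$ and $\delta=O(\eta)$. So $\delta^2\le\eta$ for large $B$, and Lemma 2 applies. Its constants do not depend on $K_1$. The epoch delivers data at rate $R+o(1)$, and $b'\ge2b/3$.

Call the epoch *early* if $\ell=t$, and *late* otherwise. An early epoch doubles $t$. A late epoch has $b'=(2/3+o(1))b$, so $\tau'\le(2/3+o(1))\tau$ by (8). Hence a late epoch is followed only by late epochs, and there are $O(\log B)$ epochs in all. In both cases $\ell'\le2\ell$, so part 1 of Lemma 2 preserves the second half of (7).

Before an early epoch, at most $(R+o(1))t\le(1/3+o(1))b$ nats have been sent. Hence $b'\ge B/3$. Summing part 3 over the epochs so far, whose lengths double, gives
$$m(a')\le K\Gamma+K\omega(\ell)\le K\omega(B)\le K_1\omega(b')$$
if $K_1$ is large. After a late epoch,
$$m(a')\le\big(\tfrac23K_1+K\big)\omega(b)\le\sqrt{\tfrac23}\,K_1\,\omega(b)\le K_1\omega(b'),$$
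again if $K_1$ is large. This proves (7).

All epochs have rate at least $R/2$, so $t+\ell=O(B)$. Step V is therefore entered only when $\tau\le3\Gamma$. Step I increases $S$ by at most $\Gamma$. By part 4, each epoch increases it by $O(\eta^2\ell)=O(\sigma)$. So $S\le T_*+O(\Gamma)$ when Step V begins.

At that time, (7) and (8) give $b=O(\Gamma)$, and regularity gives $S-t=O(\Gamma)$. The algorithm completes by time $S+(S-t)\le T_*+O(\Gamma)$. ∎

**Theorem 2.** Let the arrivals be bounded i.i.d. with mean $\rho>0$ and peak ratio $\beta$. With $\sigma=16\beta^2\log B$, StagedOnline has regret $O(\log^2B)$

- for every $\rho$, in every full-duplex Gaussian network;
- for Lebesgue-almost every $\rho$, in every network with a convex physical layer.

The implied constant depends on the network, $\rho$ and $\beta$.

*Proof.* By Lemmas 4 and 5 below, $\rho$ is tame in both cases. By Hoeffding's inequality, the harvest of node $v$ in $k$ given slots differs from $k\rho_v$ by more than $\rho_v\omega(k)/2$ with probability at most $2B^{-8}$. Two partial slots add a deviation of at most $2\beta\rho_v\le\sigma\rho_v/2$. So Definition 1 holds for all windows in $[0,3B/R]$, except with probability $O(B^{-6})$.

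When it holds, continue the arrivals beyond $3B/R$ at the constant rate $\rho$. The new sequence is regular and has $T_*=(1+o(1))B/R$. By Theorem 1, the algorithm completes on it before time $3B/R$. Hence $T_{\rm on}\le T_{\rm off}+O(\log^2B)$ for the original sequence too.

For the exceptional event, note that Step V always begins by time $B^2$. Let $Y$ be the first integer $k\ge2B/R$ such that the $k$ slots after time $\lceil B^2\rceil$ bring at least $k\rho/2$. Then $T_{\rm on}\le2(\lceil B^2\rceil+Y)$, and $\mathbb EY^2=O(B^2)$ by Hoeffding's inequality. By Cauchy–Schwarz, the exceptional event contributes $O(1/B)$ to the regret. ∎

**Remark 1.** No deterministic algorithm combines regret $o(B)$ with a finite adversarial competitive ratio. Take one unit-gain link harvesting at rate $1$, so that $T_{\rm off}<1.45B$. An algorithm that is silent until time $B$ completes after $1.8B$. One that transmits earlier spends some $\gamma>0$ more energy than the nats it sends. If the harvest then stops at a total of $B+\gamma/2$, only the offline schedule can finish.

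## IV. Max-Flow Problem

The next lemma is the hedging step. It finds powers at which all nearly tied bottlenecks are exactly tied, so that using them favors none of the possible outcomes.

**Lemma 3.** Let $\rho$ be tame, and let $0<\eta\le\delta$ with $\delta$ small enough. Suppose $p\ge(1-\delta)\rho$ and $m(p-\rho)\le\delta$. Then some $c$ with $0\le c\le(1-\eta)p$ satisfies
$$\mathrm{loss}(c)\le K\delta^2,\qquad F(p)-F(c)\le K(\eta+\delta^2).$$

*Proof.* Let $w=p-\rho$ and $\gamma_\lambda=\lambda\cdot w-m(w)\ge0$. With $K_0=1+\max_\lambda\lambda\cdot\rho$, we have
$$\lambda\cdot p\le K_0+\gamma_\lambda.\tag{9}$$

Let $C\ge2$ be a constant to be fixed. One of the intervals $(C^i\eta,C^{i+1}\eta]$, $0\le i\le|\Lambda|$, contains no $\gamma_\lambda$. Call it $(\theta,C\theta]$, and let $J=\{\lambda:\gamma_\lambda\le\theta\}$, which is nonempty. The constants $K_1,\dots,K_4$ in this proof do not depend on $C$. Once $C$ is fixed, we take $\delta$ so small that $\theta\le1$ and $K_4\theta\le1/2$.

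Let $U$ be the subspace of vectors $u$ for which $\lambda\cdot u$ is constant over $\lambda\in J$. It contains $h$ by (T3). The numbers $\lambda\cdot w$, $\lambda\in J$, differ by at most $\theta$, and there are finitely many possible sets $J$. So some $w'\in U$ has $\|w'-w\|_\infty\le K_1\theta$.

Call $v$ *priced* if $\lambda_v>0$ for some $\lambda\in J$. By (9), $p_v$ is bounded by a constant at priced nodes. Set
$$c_v=\begin{cases}\rho_v+w'_v-K_2\theta h_v,&v\text{ priced},\\(1-\eta)p_v,&\text{otherwise.}\end{cases}$$
Membership in $U$ depends only on the priced coordinates, so $c-\rho\in U$. Since $h>0$, $p\ge\rho/2$ and $\eta\le\theta$, suitable $K_2$ and $K_3$ give
$$(1-K_3\theta)p\le c\le(1-\eta)p.$$

Let $|q-p|\le\eta p$, and let $z$ be any of $c$, $q$ and $2q-c$. Then $|z-p|\le K_4\theta p$, where $K_4=K_3+2$. Consider
$$\lambda\cdot(z-\rho)-m(w)=\gamma_\lambda+\lambda\cdot(z-p).$$
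By (9), its absolute value is at most $\theta(1+K_4(K_0+1))$ for $\lambda\in J$. For $\lambda\notin J$, it is at least $\theta(C/2-K_4K_0)$. Fix $C$ so that the second bound exceeds the first. Then the minimum defining $m(z-\rho)$ is attained in $J$, and $|L(z)-L(p)|\le K\eta$.

Because $\lambda\cdot(c-\rho)$ is constant over $J$, it follows that
$$L(c)+L(2q-c)=2L(q).$$
Each $z$ satisfies the hypothesis of (T2) with $K\delta$ in place of $\delta$, so $F(z)\ge L(z)-K\delta^2$. Both claims now follow from $F\le L$. ∎

**Lemma 4.** In a full-duplex Gaussian network, every $\rho>0$ is tame.

*Proof.* Let $(x^*,P^*)$ be optimal for $F(\rho)$. Replace each logarithm in (1) by its tangent at $P^*$. This gives a linear program (LP) with value $\tilde L(q)\ge F(q)$. By duality, $\tilde L$ is the minimum of finitely many affine functions with nonnegative gradients.

If $(x,P)$ is feasible for the LP with budget $q$, then
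$$F(q)\ge\mathrm{val}(x)-K\|P-P^*\|^2.\tag{10}$$
Indeed, each constraint (1) is violated by at most $\epsilon=K\|P-P^*\|^2$. Decompose $x$ into at most $|E|$ paths, and lower each path weight by $\epsilon$, or to zero if it is smaller. The left side of each constraint drops by at least $\epsilon$ or becomes zero. This proves (10).

We have $\tilde L(\rho)=R$. Otherwise, moving a fraction $\delta$ from $(x^*,P^*)$ towards a better LP solution would gain order $\delta$, contradicting (10). Let $\Lambda$ consist of the gradients of the affine functions that equal $R$ at $\rho$. Then $L\ge\tilde L\ge F$, which is (T1).

Let $q$ be as in (T2). For small $\delta$, all the other affine functions exceed $R+\delta$ at $q$, so $\tilde L(q)=L(q)$. Consider the LP constraints with budget $q$, together with $\mathrm{val}(x)\ge L(q)$. This system is feasible, and $(x^*,P^*)$ violates each inequality by at most $K\delta$.

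Hoffman's bound [14] states that the distance from a point to a nonempty polyhedron $\{y:Dy\le f\}$ is at most its largest violation times a constant depending only on $D$. So the system has a solution within $K\delta$ of $(x^*,P^*)$. Now (10) gives (T2).

For (T3), consider one group. The received powers $Q_j=g_jP_j$ that support $x^*$ form the contra-polymatroid
$$\Big\{Q:\ \sum_{j\in H}Q_j\ge\exp\Big(\sum_{j\in H}x^*_j\Big)-1\ \text{ for all }H\Big\}.$$
Every point of it dominates a convex combination of its vertices. These are indexed by the orderings $\pi$ of the group [15]:
$$Q_{\pi(i)}=\exp\Big(\sum_{k\le i}x^*_{\pi(k)}\Big)-\exp\Big(\sum_{k<i}x^*_{\pi(k)}\Big).$$
In each group, fix such a combination below the received powers of $P^*$, and replace $x^*$ in it by $ux^*$.

This gives node powers $c(u)$ that support the flow $ux^*$ for every $u\ge0$. Each coordinate is smooth and convex in $u$, with $c(0)=0$. Hence $c'(1)\ge c(1)$, and by construction $c(1)\le\rho$. For each $\lambda\in\Lambda$, (T1) gives
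$$R+\lambda\cdot(c(u)-\rho)-uR\ge0.$$
At $u=1$ this forces $\lambda\cdot(\rho-c(1))=0$. So $u=1$ minimizes the left side, and $\lambda\cdot c'(1)=R$. Thus $h=c'(1)+\rho-c(1)\ge\rho$ satisfies (T3). ∎

**Lemma 5.** For any convex physical layer, almost every $\rho>0$ is tame.

*Proof.* By Alexandrov's theorem [16], a concave function has a second-order Taylor expansion at almost every point. Let $\rho$ be such a point, and take $\Lambda=\{\lambda\}$ with $\lambda=\nabla F(\rho)$. Then (T1) and (T3) are immediate.

Given $q$ as in (T2), form $\bar q$ by replacing $q_v$ with $\min\{q_v,\rho_v\}$ wherever $\lambda_v=0$. Elsewhere, $\lambda_v(q_v-\rho_v)\le\delta+\delta\lambda\cdot\rho$. So $\|\bar q-\rho\|\le K\delta$, and
$$F(q)\ge F(\bar q)\ge L(\bar q)-K\delta^2=L(q)-K\delta^2.\qquad∎$$

## V. Lower Bound for Full-Duplex Networks

Consider the network with orthogonal unit-gain edges
$$s\to1\to d,\qquad s\to2\to3\to d,\qquad1\to3.$$
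The source harvests at rate $4$, and nodes $1$ and $3$ at rate $1$. In each slot, node $2$ harvests at rate $0$ or $2$, according to an independent fair coin.

The edge $1\to3$ is useful exactly to the extent that node $2$ ends up short of energy. An online algorithm must either risk overusing this edge, or use it late and at an inefficient rate.

**Theorem 3.** For this network and these arrivals, every online algorithm has regret $\Omega(\log^2B)$, even if it is randomized and knows the arrival law.

Let $r=\log2$, $W(t)=A_2(t)-t$, $N(t)=-W(t)/2$, and
$$M(t)=2rt-N(t)^+/2.$$
Since $N$ is $\frac12$-Lipschitz, the slope of $M$ lies in $[1,2]$. Define the stopping times $T_0=M^{-1}(B)$ and $t_\ell=M^{-1}((B-\ell)^+)$. For $\ell\le B$,
$$\ell/2\le T_0-t_\ell\le\ell.\tag{11}$$
Theorem 3 follows by subtracting the bounds in the next two lemmas.

**Lemma 6.** $\mathbb E[T_{\rm on}-T_0]=\Omega(\log^2B)$.

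*Proof.* Let $T=T_{\rm on}$, and let $z(t)$ be the rate on $1\to3$. Put $Z(t)=\int_0^tz$ and $Q=\int_0^Tz^2$. This edge consumes energy at least $Z(T)+Q/2$.

Apply $\log(1+P)\le r+(P-1)/2$ on the other edges. Then $1\to d$ carries at most $rT-Z(T)/2-Q/4$, and $3\to d$ carries at most $rT+\min\{0,Z(T)-N(T)\}$. Adding,
$$B\le M(T)-\tfrac12|Z(T)-N(T)^+|-\tfrac14Q.$$
So $D=T-T_0$ is nonnegative, $Q\le8D$, and $|Z(T)-N(T)^+|\le4D$. Cauchy–Schwarz gives $Z(T)-Z(T_0)\le3D$. Hence
$$|Z(T_0)-N(T_0)^+|\le8D.\tag{12}$$
We may assume $\mathbb ED\le\log^2B$.

*Fluctuations.* Let $\Delta_\ell=N(T_0)-N(t_\ell)$ and $\Delta'_\ell=N(t_\ell+\ell/(2r))-N(t_\ell)$. The definition of $M$ gives $|T_0-t_\ell-\ell/(2r)|\le|\Delta_\ell|/(4r)$. Therefore
$$|\Delta_\ell-\Delta'_\ell|\le|\Delta_\ell|/5.\tag{13}$$
Given the history at $t_\ell$, the variable $\Delta'_\ell$ is, up to $O(1)$, half the sum of $\lfloor\ell/(2r)\rfloor$ fresh fair signs.

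Let $\ell$ range over the powers of $2$ in $[B^{1/4},B^{1/2}]$, and set $y_\ell=\alpha\sqrt{\ell\log B}$. By (13) and the standard binomial tail estimates, there are absolute constants $\alpha,\gamma>0$ such that, for large $B$,
$$\Pr(\Delta_\ell\le-4y_\ell\mid\text{history at }t_\ell)\ge B^{-1/16},\qquad\Pr(|\Delta_\ell|\ge y_\ell)\le B^{-\gamma}.$$
Using (13) with $\ell=B$, the central limit theorem also gives $\Pr(N(T_0)\ge B^{1/3})\to1/2$.

*The algorithm must hold back.* The event
$$\mathcal E_\ell=\{N(t_\ell)\ge4y_\ell,\ Z(t_\ell)\ge N(t_\ell)-3y_\ell\}$$
is determined at $t_\ell$. If it occurs and $\Delta_\ell\le-4y_\ell$, then $N(T_0)^+\le Z(t_\ell)-y_\ell$. Since $Z$ is nondecreasing, (12) gives $8D\ge y_\ell\ge B^{1/8}$. Hence $\Pr(\mathcal E_\ell)\le8B^{-1/16}\log^2B$.

*Holding back is costly.* By a union bound and Markov's inequality, the following hold together with probability at least $1/3$:

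- $N(T_0)\ge B^{1/3}$ and $8D\le B^{1/8}$;
- for every $\ell$ in the range, $|\Delta_\ell|<y_\ell$ and $\mathcal E_\ell$ fails.

On this event $N(t_\ell)\ge4y_\ell$, and so
$$Z(t_\ell)<N(t_\ell)-3y_\ell\le N(T_0)-2y_\ell\le Z(T_0)-y_\ell.$$
By (11), $Z(T_0)-Z(T_0-u)\ge y_\ell$ for $u\in[\ell,2\ell]$. Hardy's inequality now gives
$$8D\ge Q\ge\frac14\int_0^{T_0}\Big(\frac{Z(T_0)-Z(T_0-u)}u\Big)^2du\ge\sum_\ell\frac{y_\ell^2}{8\ell}=\Omega(\log^2B).\qquad∎$$

**Lemma 7.** $\mathbb E[T_{\rm off}-T_0]=O(\log B)$.

*Proof.* Let $f$ be the greatest convex minorant of $\min\{W,0\}$ on $[0,T_0]$, and let $\nu=N(T_0)^+/T_0\le1/2$. Then $|f'|\le1$, and $f(t)\le-2\nu t$ with equality at both endpoints. Put $z=-\log(1-\nu)$. Use the following schedule on $[0,T_0]$.

- Node $2$ uses power $1+f'(t)$. This is feasible because $f\le W$.
- Node $1$ uses power $e^z-1$ towards node $3$, and $2-e^z$ towards $d$.
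- Node $3$ forwards everything at once. By time $t$ it has used energy $(2t+f(t))e^z-t\le t$.
- The source supplies both flows, which takes power at most $2+5/4$.

Using $z\ge\nu$ and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the amount delivered is
$$\int_0^{T_0}\log(2+f')+T_0\big(z+\log(3-e^z)\big)\ \ge\ B-2\nu^2T_0-\frac14\int_0^{T_0}f'^2.$$
Since $\int f'^2\ge4\nu^2T_0$, the shortfall is at most $\frac34\int f'^2$. Send it along $s\to1\to d$ at rate $r$. This gives $T_{\rm off}-T_0\le2\int f'^2$.

The function $f$ touches $\min\{W,0\}$ at both ends of each of its linear pieces. Convexity therefore gives
$$|f'(t)|\le\sup_{u\ge t}\frac{|W(u)|}u+\sup_{T_0-t\le u\le T_0}\frac{|W(T_0)-W(T_0-u)|}u.$$
For $\ell\ge1$, Doob's inequality shows that the oscillation of $W$ on $[0,\ell]$ has second moment $O(\ell)$. The same holds on $[(T_0-\ell)^+,T_0]$. Indeed, by (11) this interval lies in $[t_{2\ell},t_{2\ell}+2\ell]$, which starts at a stopping time.

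Summing over dyadic $\ell$, each supremum taken over $u\ge v$ has second moment $O(\min\{1,1/v\})$. Integrating over $v\le B$ gives $\mathbb E\int f'^2=O(\log B)$. ∎

## VI. Half-Duplex Networks

Consider the half-duplex line $s=0\to1\to2\to3\to d$ with unit gains, where edge $j$ leaves node $j$. Add an edge $1\to3$ of gain $1/3$, numbered $4$.

Let $\rho_0=(e-1)/2$. Nodes $0$ and $3$ harvest at rate $\rho_0$. In each slot, nodes $1$ and $2$ each harvest at rate $0$ or $2\rho_0$, according to independent fair coins.

Here the best *rate* for the extra edge depends on the final energies, and using that edge late is expensive.

**Theorem 4.** For this network and these arrivals, every online algorithm has regret $\Omega(B^{1/4})$, even if it is randomized and knows the arrival law.

*Proof.* Let $W(t)=(A_1(t)-\rho_0t,\ A_2(t)-\rho_0t)$.

*Step 1: a family of upper bounds.* For $\xi\in[0.4,0.5]$, put $\varphi=4-3(1-\xi)e^\xi$ and
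$$\lambda_1=\frac1\varphi,\qquad\lambda_2=\frac{3e^{\xi-1}-1}\varphi,\qquad\lambda_0=1-\lambda_2,\qquad\lambda_3=1-\lambda_1.$$
On this interval, $\varphi\in[1.31,1.53]$ and $3e^{\xi-1}\in[1.64,1.82]$. Hence every $\lambda_j\ge0.2$, $\lambda_2\le\lambda_1$, and $\lambda_1+\lambda_2\ge1.07$.

In any mode, the available edges form a subset of $\{0,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,4\}$ or $\{0,3\}$. Checking these sets and averaging over modes gives
$$\sum_{j\le3}\lambda_j\theta_j+\lambda_3\theta_4\le1-0.07(\theta_3-\theta_1)^+.\tag{14}$$
Let $u_j=x_j/\theta_j$, with $u_j=0$ if $\theta_j=0$. By (2) and Taylor's theorem,
$$ex_j-P_j\le\theta_j-\tfrac12\theta_j(u_j-1)^2\qquad(j\le3),\tag{15}$$
$$3e^\xi x_4-P_4\le(\varphi-1)\theta_4-\tfrac12\theta_4(u_4-\xi)^2.\tag{16}$$

Consider a schedule that completes at $T$, and let $Z(t)=\int_0^tx_4$. Edges $0$ and $3$ each carry $B$ nats, and edges $1$ and $2$ each carry $B-Z(T)$. Multiply (15) by $\lambda_j$ and (16) by $\lambda_1$, then add and integrate. Using $3e^\xi\lambda_1=e(\lambda_1+\lambda_2)$, $(\varphi-1)\lambda_1=\lambda_3$ and (14), we obtain
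$$B\le M_\xi(T)-Y_\xi/K,\tag{17}$$
where
$$M_\xi(t)=\frac t2+\frac{\lambda_1W_1(t)+\lambda_2W_2(t)}{2e},$$
$$Y_\xi=\int_0^T\Big[(\theta_3-\theta_1)^++\sum_{j\le3}\theta_j(u_j-1)^2+\theta_4(u_4-\xi)^2\Big]dt.$$

*Step 2: choosing $\xi$.* Let $n(\xi)=(e\xi+4-3e^\xi,\ e\xi)$. Direct calculation gives $\lambda_1n_1+\lambda_2n_2=1$ and $\det(n,n')=e\varphi>0$. So $(\Theta,\xi)\mapsto\Theta n(\xi)$ defines smooth polar coordinates on a sector.

Let $\mathcal E$ be the event that Definition 1 holds on $[0,6B]$ with $\sigma=64\log B$, and that $-W(2B)$ has coordinates in $[\sqrt B,2\sqrt B]\times[0.42,0.48]$. By the proof of Theorem 2 and the central limit theorem, $\Pr(\mathcal E)\ge p_0>0$ for large $B$. We work on $\mathcal E$.

Here $R=1/2$. Alternating $\{0,2\}$ and $\{1,3\}$ achieves this value, and (15) for edges $2$ and $3$ shows that it is optimal. Lemma 1 gives $T_{\rm off}\ge2B-O(\omega(B))$. Idling for $O(\omega(B))$ and then alternating gives $T_{\rm off}\le2B+O(\omega(B))$. By regularity,
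$$\|W(T_{\rm off})-W(2B)\|=O(B^{1/4}\log B).\tag{18}$$
We can therefore write $-W(T_{\rm off})=\Theta n(\xi)$, with $\xi\in[0.4,0.5]$ and $\sqrt B/2\le\Theta\le3\sqrt B$. Fix this $\xi$. Then $M_\xi(T_{\rm off})=T_{\rm off}/2-\Theta/(2e)$.

*Step 3: the offline schedule nearly attains the bound.* We claim that
$$M_\xi(T_{\rm off})\le B+O(\log^2B).\tag{19}$$
In this step write $T=T_{\rm off}$ and $\nu=\Theta/T$. Give time share $\nu$ to the mode $\{1,4\}$, and $(1-\nu)/2$ to each of $\{0,2\}$ and $\{1,3\}$. Send a flow of value $1/2-\nu/(2e)$, of which $\nu\xi$ uses edge $4$.

Edge $j\le3$ needs power $ex_j-\theta_j+O(\nu^2)$, and edge $4$ needs $3\nu(e^\xi-1)$. Substituting, node $v$ needs power $A_v(T)/T+O(1/B)$.

It remains to respect energy causality. Let $c_v(u)$ be the power of node $v$ when all these rates are multiplied by $1+u$. Then $1/2\le c_v'(0)\le K$, and $c_v''\le K$ for $|u|\le1$. Put
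$$y(t)=K_1\sqrt{\sigma\big(K_2\sigma+\min\{t,T-t\}\big)}.$$
By regularity, a large $K_1$ ensures $A_v(t)\ge tA_v(T)/T-y(t)/2$ for every $K_2\ge1$. Use the scaling $u(t)=-y'(t)-K_3(y'(t)^2+1/B)$. Choose $K_3$ large, and then $K_2$ large so that $|y'|$ is small. This gives
$$c_v(u(t))\le A_v(T)/T-c_v'(0)\,y'(t).$$

By time $t$, node $v$ has therefore used at most $A_v(t)+O(\sigma)$. Delaying the schedule by $O(\sigma)$ makes it feasible. Since $\int y'=0$ and $\int y'^2=O(\sigma\log B)$, it delivers $M_\xi(T)-O(\log^2B)$ nats by time $T$. This amount cannot exceed $B$, which proves (19).

*Step 4: a fast online algorithm would predict $\xi$.* Now let $T=T_{\rm on}$, and suppose $T-T_{\rm off}\le\alpha B^{1/4}$ for a small constant $\alpha>0$. The constants $K$ below do not depend on $\alpha$. As $M_\xi$ is Lipschitz, (17) and (19) give $Y_\xi\le K\alpha B^{1/4}$ for large $B$.

First, edge $4$ is used substantially. Since $\theta_2+\theta_3\le1$, (15) gives $e(2B-Z(T))\le eT+W_2(T)$. With (19) and $e\xi>1.08$,
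$$eZ(T)\ge(e\xi-1)\Theta-O(B^{1/4})\ge\sqrt B/K.$$

Second, little of this use is late. Let $t_1=\lfloor2B-B^{3/4}\rfloor$. Nodes $2$ and $3$ hold a nonnegative amount of data at $t_1$, and none at $T$. By Cauchy–Schwarz,
$$Z(T)-Z(t_1)\le\int_{t_1}^T(x_3-x_1)\le Y_\xi+2\sqrt{(T-t_1)Y_\xi}\le K\sqrt{\alpha B}.$$
For small $\alpha$, it follows that $Z(t_1)\ge\sqrt B/K$.

Let $\bar u=Z(t_1)/\int_0^{t_1}\theta_4$, which is determined at time $t_1$. Jensen's inequality gives $(\bar u-\xi)^2Z(t_1)/\bar u\le Y_\xi$. Hence
$$|\bar u-\xi|\le K\sqrt\alpha\,B^{-1/8}.$$
By (18), $W(2B)$ then lies within $K\sqrt\alpha\,B^{3/8}$ of the line spanned by $n(\bar u)$.

This line is fixed at time $t_1$. The increment $W(2B)-W(t_1)$ is independent of that history, and has standard deviation of order $B^{3/8}$ in every direction. By the Berry–Esseen theorem, $W(2B)$ lands that close to the line with probability at most $K\sqrt\alpha+o(1)$.

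Choose $\alpha$ so that this is below $p_0/2$. Then $T_{\rm on}-T_{\rm off}>\alpha B^{1/4}$ with probability at least $p_0/2$. The difference is never negative, so the theorem follows. ∎

**Remark 2.** Theorems 3 and 4 also hold for discrete arrivals, as in [1]. Delivering each slot's energy at its end cannot help an online algorithm, and it increases $T_{\rm off}$ by at most $1$.

## VII. Conclusions

With unlimited storage and bounded i.i.d. arrivals of positive mean, foresight saves only $O(\log^2B)$ expected time in any full-duplex Gaussian DAG network, and this order is attained. Half-duplex networks obey the same bound for almost all means, but can force polynomial regret at exceptional ones.

The results are asymptotic in $B$ for a fixed network and mean. We have not bounded the dependence of the constants on the network, or the running time of Step III. The exact worst-case order for half-duplex networks also remains open.

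## References

[1] R. Vaze and S. R. B. Pillai, "Online energy harvesting problem over an arbitrary directed acyclic graph network," arXiv:1908.10003.

[2] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," arXiv:1010.1295.

[3] R. Vaze, "Competitive ratio analysis of online algorithms to minimize packet transmission time in energy harvesting communication system," arXiv:1112.5557.

[4] S. Satpathi, R. Nagda and R. Vaze, "Optimal offline and competitive online strategies for transmitter-receiver energy harvesting," arXiv:1412.2651.

[5] O. Orhan and E. Erkip, "Energy harvesting two-hop communication networks," arXiv:1507.03165.

[6] M. Rezaee, M. Mirmohseni, V. Aggarwal and M. R. Aref, "Optimal transmission policies for multi-hop energy harvesting systems," arXiv:1612.09496.

[7] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945.

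[8] L. Huang, "Fast-convergent learning-aided control in energy harvesting networks," arXiv:1503.05665.

[9] P. Bumpensanti and H. Wang, "A re-solving heuristic with uniformly bounded loss for network revenue management," *Management Science*, 2020.

[10] A. Vera and S. Banerjee, "The Bayesian prophet: A low-regret framework for online decision making," *Management Science*, 2021.

[11] J. Jiang, W. Ma and J. Zhang, "Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions," arXiv:2210.07996.

[12] J. Zhang, "Tight lower bounds for the multi-secretary problem via Bellman certificates," arXiv:2607.02150.

[13] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan and Z. Ye, "Online linear programming with replenishment," arXiv:2601.14629.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[15] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, 1998.

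[16] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Section 6.4.
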